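# Running as Fast as the Fastest Local Algorithm: Tight Bounds for MIS and Maximal Matching on Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pruning algorithms of Korman, Sereni and Viennot allow one to try several local algorithms in turn, at the cost of the sum of their running times. In the LOCAL model, nodes can run all these algorithms simultaneously for free. We ask whether the sum really has to be paid.

For maximal independent set (MIS), it does. For all positive integers $T_1,\dots,T_k$, we give subgraph-closed families of input-colored forests that are solvable in $T_1,\dots,T_k$ rounds, and whose union requires views of radius exactly $T_1+\dots+T_k$. We deduce that the sequence-number factor, incurred when a non-uniform Monte-Carlo algorithm is turned into a uniform Las Vegas one, is unavoidable for running times that are products. The parameters in this last example are specially built and depend on the identities.

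For deterministic maximal matching on forests, the sum need not be paid. If each of $k$ subgraph-closed families is solvable in $T$ rounds, then their union is solvable in $O(T+\log k)$ rounds. We determine the worst-case dependence on $k$ and $T$ up to a constant factor.

## 1 Introduction

### 1.1 Background and Motivation

A local problem often has several incomparable algorithms. One may be fast when degrees are small, another when the arboricity is small, and a third when a good coloring is available. A node that sees only its vicinity cannot tell which one suits the whole network.

Korman, Sereni and Viennot [16] dealt with this by means of *pruning algorithms*. After an attempt at solving the problem, a pruning algorithm freezes the usable part of the output and leaves a smaller instance for the next attempt. Trying $k$ algorithms in turn, with doubling time limits, comes within a factor $O(k)$ of the fastest one [16, proof of Theorem 4]. The same idea removes the need to know global parameters, since one can try several vectors of guesses in turn. The number of vectors per time limit, called the *sequence number*, then multiplies the running time.

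Such schedules are familiar from sequential computing [17], but here they look wasteful. Messages and local computation are unrestricted, so each node can simulate all $k$ algorithms at once and see which ones succeed around it. Moreover, one of them succeeds everywhere. All that is left is to reconcile the choices of neighboring nodes.

This paper determines the cost of that reconciliation, on forests, for the two main problems to which pruning was applied. For MIS, it can be as expensive as running the algorithms one after another. For deterministic maximal matching, it is exponentially cheaper in $k$.

### 1.2 Previous Work

| Task | Bound from [16] | This paper | Theorem |
|---|---|---|---|
| MIS, $k$ algorithms of time $T$ | $O(kT)$ | $kT$ needed on some families of forests | 1 |
| MIS, non-uniform Monte-Carlo to uniform Las Vegas, time $f$ a product of $\ell$ parameters | $O(f\log^{\ell-1}f)$ | $\Omega(f\log^{\ell-1}f)$ for some family and parameters | 2 |
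| Deterministic maximal matching on forests, $k$ algorithms of time $O(T)$ | $O(kT)$ | $\Theta(\min_{b\ge2}(bT+\log_bk))$ in the worst case | 3, 4 |

*Table 1. The cost of combining algorithms on subgraph-closed families.*

**Combining algorithms and uniformity:** Boyar, Ellen and Larsen [8] give templates for combining two distributed algorithms in the presence of predictions. Balliu et al. [5] show that the complexities of locally checkable problems on trees depend on what is known about the network size. We know of no earlier lower bound for the overheads in Table 1, and of no earlier way to combine arbitrary matching algorithms at a cost sublinear in $k$.

**Round elimination:** This technique [9] yields lower bounds linear in the degree for maximal matching [3, 10] and for MIS on trees [4]. The latter bound shows that the greedy algorithm is essentially optimal when *one* coloring is given, which is the case $k=1$ of our question. Balliu, Boudier, Brandt and Olivetti [2] apply round elimination to the subgraphs of a known graph. There, MIS can be solved in as many rounds as the chromatic number [1], and they show that this is asymptotically tight for suitable graphs.

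Our Lemmas 1 and 2 follow the approach of [2], and their invariants are compact variants of the problem sequences in [3, 4, 10]. We prove them in full because we need an exact count of the colors in one case and a local construction in the other.

**Local and global chromatic numbers:** Answering a question of Kierstead, Szemerédi and Trotter [15], Bogdanov [7] constructed small graphs whose balls are $c$-colorable and whose chromatic number is at least $k(c-1)+1$. The graph in Lemma 3 is a variant of his.

### 1.3 Our Results

Round elimination shows that, on forests, a fast MIS algorithm contains a relaxed coloring with few colors, while a fast matching algorithm contains an orientation of small out-degree. Our main point is that these two objects behave very differently when there are $k$ candidates. Orientations can be averaged. Colorings cannot be merged economically, because of the Borsuk–Ulam theorem.

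The theorems are stated in Sections 4 and 5. They have the following consequences, in the terminology of Section 2.

**Corollary 1.**

*(i) Suppose that a graph is given with $k$ proper colorings, and let $q_i$ be the largest color in the $i$-th one, so that the $i$-th greedy MIS algorithm takes $q_i$ rounds. Fix $w_1,\dots,w_k>0$. A uniform deterministic MIS algorithm with running time $\min_i w_iq_i+O(1)$ exists if and only if $\sum_i 1/w_i\le1$. The same holds on trees.*

*(ii) For every fixed $\ell\ge2$, the bound $O(f^*\log^{\ell-1}f^*)$ that the randomized transformer of [16] gives for a product of $\ell$ parameters cannot be improved in general, even for MIS on forests.*

*(iii) Let $\mathcal U_1,\mathcal U_2,\dots$ be any sequence of uniform deterministic algorithms. Let $\tau_i(G)$ be the least number of rounds (possibly infinite) within which $\mathcal U_i$ solves maximal matching on all subgraphs of $G$. Then one uniform deterministic algorithm solves maximal matching on every forest $G$ in time*
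$$O\Big(\min_i\big(\tau_i(G)+\log(i+1)\big)\Big),$$
*where the hidden constant is absolute.*

## 2 Preliminaries

**General definitions:** Logarithms are in base 2 unless a base is shown, and $[a,b]=\{a,\dots,b\}$. The ball $B_G(v,r)$ is the subgraph induced by the nodes within distance $r$ of $v$. Forests have infinite girth.

**Instances:** An instance is a finite graph whose nodes have distinct integer identities and possibly inputs. Subgraphs inherit both. As in [16], every *family* of instances is closed under taking subgraphs. For maximal matching, a node either names its partner or declares itself unmatched.

**Local algorithms:** After $t$ rounds, the decision of a node $v$ (an output, or none yet) is an arbitrary function of the labeled ball $B_G(v,t)$ rooted at $v$. If nodes initially know their degrees or their neighbors, our lower bounds drop by at most one round. In a randomized algorithm, the labels include independent private random strings. An algorithm *succeeds within $t$ rounds* if by then all nodes have outputs and these form a solution.

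**Parameters:** A *parameter* is a positive integer function of the instance that does not increase when passing to a subgraph. It may depend on the identities, as in [16]. An algorithm *depends on* parameters $p_1,\dots,p_\ell$ if it is given common guesses $\tilde p_j$, and its guarantees apply when $\tilde p_j\ge p_j$ for all $j$. A *uniform* algorithm is given no guesses.

**Pruning:** Given any tentative output for MIS, keep the selected nodes that have no selected neighbor, and remove them and their neighbors. This takes two rounds. Nothing remains if the output was correct, and any MIS of the remainder completes the kept nodes to an MIS. For matching, keep the adjacent pairs that name each other, and remove them together with the nodes that are then isolated. The same two properties hold.

**Sequence numbers:** Let $f$ be non-decreasing. A non-decreasing function $s$ with $s(2i)=O(s(i))$ is a *sequence-number function* for $f$ if, for every $i$, there are at most $s(i)$ vectors $x$ with $f(x)=O(i)$ such that each $y$ with $f(y)\le i$ is coordinatewise at most one of them.

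Theorem 2 of [16] turns an MIS algorithm with success probability $1/2$ and time $f(\tilde p_1,\dots,\tilde p_\ell)$ into a uniform Las Vegas algorithm with expected time $O(f^*s(f^*))$, where $f^*=f(p_1,\dots,p_\ell)$. When $f$ is a constant times $x_1\cdots x_\ell$, one can take $s(i)=O(\log^{\ell-1}(2i))$, by using vectors of powers of two.

## 3 Round Elimination on Subgraphs

### 3.1 The General Framework

Fix $t\ge0$ and an instance $S$ of girth greater than $2t+3$. A *selection* is a set $X\subseteq E(S)$, and $S_X$ is the corresponding spanning subgraph. Let $E_r(v)$ be the set of edges of $S$ having an endpoint within distance $r-1$ of $v$; thus $E_0(v)=\emptyset$.

A *$t$-rule* gives each node $v$ an output depending only on $X\cap E_t(v)$, so that the outputs form a solution on $S_X$ for every $X$. A *test* is a subtree of a ball of radius $t+1$ in $S$.

**Observation 3.1.** *For both MIS and maximal matching, a deterministic algorithm that succeeds within $t$ rounds on every test yields a $t$-rule.*

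Indeed, run the algorithm on $S_X$. The ball $B_{S_X}(v,t)$ is determined by $X\cap E_t(v)$. Correctness at $v$ involves only $v$ and its neighbors, and these nodes behave as they do on the test $B_{S_X}(v,t+1)$.

A *claim* $A$ consists of a predicate $A_{vu}(X)$ for each ordered pair $(v,u)$ of nodes adjacent in $S$. It has *radius* $r$ if $A_{vu}(X)$ depends only on $X\cap E_r(v)$. Claims $A$ and $B$ *conflict* if $A_{vu}(X)$ and $B_{uv}(X)$ never both hold when $uv\in X$.

Given $r\in[1,t+1]$, put $F_{vu}=E_r(v)\cap E_r(u)$. This set contains the edge $uv$, as well as $E_{r-1}(v)$ and $E_{r-1}(u)$. We use two operators, both relative to $r$.

- $(\Diamond A)_{vu}(X)$ holds if $A_{vu}(Y)$ holds for some $Y$ that agrees with $X$ on $F_{vu}$.
- $(\Box A)_{vu}(X)$ holds if $A_{vu}(Y)$ holds for every $Y$ that agrees with $X$ on $E_{r-1}(v)$.

The claim $\Box A$ has radius $r-1$ and implies $A$. Once $v$ and $X$ are fixed, we say that a neighbor $u$ *can refute* a list of claims if there is one selection $X_u$, agreeing with $X$ on $E_{r-1}(v)$, such that $(\Diamond A)_{vu}(X_u)$ fails for every $A$ in the list.

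**Observation 3.2.**

1. *If $A$ and $B$ have radius $r$ and conflict, then $\Diamond A$ and $\Diamond B$ conflict.*
2. *Fix $v$ and $X$, and give each neighbor $u$ a possibly empty list that it can refute. Then some selection $X^*$ agrees with $X$ on $E_{r-1}(v)$ and makes $A_{vu}(X^*)$ fail for every $u$ and every $A$ in the list of $u$.*

*Proof.* For the first part, witnesses for $(\Diamond A)_{vu}(X)$ and $(\Diamond B)_{uv}(X)$ agree on $E_r(v)\cap E_r(u)$. Hence one selection agrees with the first on $E_r(v)$ and with the second on $E_r(u)$. It contains $uv$ if $X$ does.

For the second part, the sets $F_{vu}\setminus E_{r-1}(v)$ are pairwise disjoint. Indeed, an edge common to the sets of $u$ and $u'$ is reached from each of these nodes by a path of length at most $r-1$ avoiding $v$. This would give a cycle of length at most $2r+1$. So we can make $X^*$ agree with $X_u$ on $F_{vu}$ for all $u$ at once. ∎

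### 3.2 From Matchings to Orientations

**Lemma 1.** *Given a $t$-rule for maximal matching, each node can mark at most $t$ incident edges so that every edge of $S$ is marked. The marks of $v$ are determined by $B_S(v,t+1)$ and the output function of $v$.*

*Proof.* For $j=0,\dots,t$ we construct claims $M,O,P$ of radius $t-j$ with the following properties, for all $v$ and $X$.

- (M1) $M$ conflicts with $O$, and $P$ conflicts with itself. Moreover, $M_{vu}(X)$ implies $uv\in X$.
- (M2) $O_{vu}(X)$ fails for at most one $u$.
- (M3) If $M_{vu}(X)$ fails for all $u$, then $P_{vu}(X)$ fails for at most $j$ neighbors $u$.

For $j=0$, let $M_{vu}$ say that $v$ names $u$, let $O$ be its negation, and let $P_{vu}$ say that $v$ is unmatched. To pass from $j$ to $j+1$, take $r=t-j$ and set
$$\hat M=\Box\Diamond M,\qquad \hat O=\Box\Diamond O,\qquad \hat P=\Box\big(\Diamond O\wedge(\Diamond P\vee\Diamond M)\big).$$

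If $\hat P$ holds at both ends of an edge of $X$, then so does $\Diamond O$. By Observation 3.2, $\Diamond M$ holds at neither end. Thus $\Diamond P$ holds at both, which is impossible. The rest of (M1) is immediate. Two neighbors cannot both be able to refute $O$, by Observation 3.2 and the old (M2). This gives the new (M2).

Suppose that $\hat M_{vu}(X)$ fails for all $u$, so that every neighbor can refute $M$. A neighbor for which $\hat P$ fails can refute $O$, or can refute $M$ and $P$ together. At most one is of the first kind. By Observation 3.2 and the old (M3), at most $j$ are of the second kind. This gives the new (M3).

For $j=t$, the claims do not depend on $X$. Taking $X=\emptyset$ shows that $M$ always fails. Let $v$ mark $vu$ when $P_{vu}$ fails. By (M3) it marks at most $t$ edges, and by (M1) with $X=E(S)$ every edge is marked. Finally, the claims at $v$ are defined from the output function of $v$ and the sets $E_r(v)$ and $F_{vu}$ with $r\le t$. ∎

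### 3.3 From Independent Sets to Colorings

**Lemma 2.** *Given a $t$-rule for MIS, the nodes of $S$ can be colored with $t+1$ colors so that every monochromatic set $U$ spans at most $t|U|$ edges.*

*Proof.* For $j=0,\dots,t$ we construct claims $O,P,C^0,\dots,C^j$ of radius $t-j$. Given $X$, a node $v$ is *covered* if $O_{vu}(X)$ holds for all $u$ and $P_{vu}(X)$ holds for some $u$. A *transversal* at $v$ is a list of distinct neighbors $u_0,\dots,u_j$ such that $C^c_{vu_c}(X)$ fails for every $c$. We maintain three properties.

- (I1) $P$ conflicts with $O$, and each $C^c$ conflicts with itself.
- (I2) $P_{vu}(X)$ implies $uv\in X$, and $C^c$ implies $O$ for $c\ge1$.
- (I3) For every $X$, every node that has a transversal is covered.

Let $I(X)$ be the MIS given by the rule. For $j=0$, let $C^0_{vu}$ say that $v\in I(X)$, and let $O$ be its negation. Let $Q_{vu}$ say that $uv\in X$ and $u\in I(X)$. With $r=t+1$ we have $Q=\Diamond Q$, and we set $P=\Box Q$. Properties (I1) and (I2) are clear.

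A node $v$ with a transversal is outside $I(X)$. If it is not covered, then every neighbor can refute $Q$. Observation 3.2 then gives a selection in which $v$ is still outside the MIS and has no neighbor in it. This is impossible, so (I3) holds.

To pass from $j$ to $j+1$, take $r=t-j$ and set
$$\hat O=\Box\Diamond O,\qquad \hat P=\Box\Diamond P,\qquad \hat C^0=\Box\Diamond C^0,$$
$$\hat C^{c+1}=\Box\big(\Diamond O\wedge(\Diamond C^c\vee\Diamond P)\big)\qquad(0\le c\le j).$$
If $\hat C^{c+1}$ holds at both ends of an edge of $X$, then $\Diamond O$ holds at both and $\Diamond P$ at neither. So $\Diamond C^c$ holds at both, which is impossible. The rest of (I1) and (I2) is immediate.

Suppose that, for the new claims, $v$ has a transversal $u_0,\dots,u_{j+1}$ and is not covered. Then $u_0$ can refute $C^0$. Each $u_{c+1}$ can refute $O$, or can refute $C^c$ and $P$ together. In each of the two cases below, Observation 3.2 gives a selection that violates the old (I3).

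*Case 1: no neighbor can refute $O$.* Then $\hat O$ holds for all neighbors. Since $v$ is not covered, every neighbor can refute $P$. Let $u_{c+1}$ refute $C^c$ and $P$ for each $c$, and let all other neighbors refute $P$. Now $u_1,\dots,u_{j+1}$ is a transversal and $v$ is not covered.

*Case 2: some neighbor $w$ can refute $O$.* Take $w=u_1$ if possible, and let $w$ refute $O$. By (I2), a refutation of $O$ also refutes $C^1,\dots,C^j$. So for each $c\ge1$ we can let $u_{c+1}$ refute $C^c$, whether or not $u_{c+1}=w$. If $w\ne u_0$, let $u_0$ refute $C^0$. If $w=u_0$, then $u_1$ cannot refute $O$, and we let it refute $C^0$. Again $v$ has a transversal and is not covered.

For $j=t$, the claims do not depend on $X$, and $P$ always fails by (I2). Hence no node has a transversal. It follows that each node $v$ has a color $c$ such that $C^c_{vu}$ fails for at most $t$ neighbors $u$, since otherwise a transversal could be chosen greedily. Give $v$ that color. By (I1) with $X=E(S)$, on every edge between two nodes of color $c$ the claim $C^c$ fails at some endpoint. Charging the edge to that endpoint proves the lemma. ∎

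## 4 Combining MIS Algorithms

### 4.1 Overview

A *multicolored graph* is an instance whose input consists of $k$ proper colorings $\gamma_1,\dots,\gamma_k$ by non-negative integers. Let $q_i$ be the largest value of $\gamma_i$. In the greedy algorithm for $\gamma_i$, a node of color $c$ waits $c$ rounds and joins the set unless a neighbor has already done so. This algorithm is uniform and takes $q_i$ rounds.

Fix positive integers $T_1,\dots,T_k$. Let $\mathcal C_i$ be the family of multicolored graphs with $q_i\le T_i$, and put
$$D=T_1+\dots+T_k,\qquad t=D-1.$$
We build a graph that locally belongs to $\bigcup_i\mathcal C_i$, but is too far from $D$-colorable to satisfy the conclusion of Lemma 2.

### 4.2 The Hard Instances

Let $R=D+1$. The nodes of the graph $H$ are the tuples $(d_i,c_i)_{i\in[1,k]}$ with $d_i\in[0,R]$, $c_i\in[0,T_i]$ and $\max_id_i=R$. Two nodes are adjacent if, for every $i$,

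- $|d_i-d_i'|\le1$, and
- $c_i\ne c_i'$ whenever $d_i\ge1$ and $d_i'\ge1$.

This graph has no loops, and it has $h\le(D+2)^{2k}$ nodes.

**Lemma 3.** *The graph $H$ has no proper $D$-coloring.*

*Proof.* We use the following form of the Borsuk–Ulam theorem [18, Theorem 2.1.1]: if $D$ closed sets cover the unit sphere of $\mathbb R^D$, then one of them contains two antipodal points. By radial projection, it holds for any norm and any radius.

Let $W_i$ be the space of real vectors indexed by $[0,T_i]$ whose entries sum to zero, with the norm $\|y\|=\max y-\min y$. Give $W=\prod_iW_i$ the norm $\max_i\|x_i\|$, and note that $\dim W=D$. Map each $x\in W$ of norm $R$ to the node $\varphi(x)$ in which $d_i=\lfloor\|x_i\|\rfloor$ and $c_i$ is the first position where $x_i$ is largest.

We assert that $\varphi(x)$ and $\varphi(x')$ are adjacent whenever $\|x+x'\|<1$. The first condition follows from the triangle inequality. For the second, suppose that $\|x_i\|\ge1$ and that $x_i$ and $x_i'$ are both largest at position $c$. If $x_i$ is smallest at position $b$, then
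$$\|x_i+x_i'\|\ge\big(x_i(c)-x_i(b)\big)+\big(x_i'(c)-x_i'(b)\big)\ge1,$$
a contradiction.

A $D$-coloring of $H$ pulls back to a partition of the sphere into $D$ sets. The closure of one of them contains two antipodal points. That set therefore contains points $x,x'$ with $\|x+x'\|<1$, so the coloring is not proper. ∎

Next, we remove short cycles by a random blow-up, as in the sparse incomparability lemma [20].

**Lemma 4.** *There is a multicolored graph $S$ of girth greater than $2t+3$ such that*

1. *$\log\Delta(S)=O(k\log(D+1))$ and $\log|V(S)|=O(kD\log(D+1))$, where $\Delta$ is the maximum degree;*
2. *every test belongs to some $\mathcal C_i$; and*
3. *$S$ has no $t$-rule for MIS.*

*Proof.* Put $\delta=32D^2$, $\lambda=h\delta$ and $N=8\lambda^{2t+3}$. Replace each node of $H$ by a *fiber* of $N$ nodes. Join each pair of nodes in adjacent fibers independently with probability $\delta/N$.

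Two sets of size $N/D$ in adjacent fibers are joined by $32N$ edges in expectation. By the Chernoff bound, the probability that some such pair is joined by fewer than $16N$ edges is at most $h^24^Ne^{-4N}<1/4$.

The expected number of cycles of length at most $2t+3$ is at most $\sum_{j\le2t+3}\lambda^j\le N/4$. Every degree has second moment at most $2\lambda^2$. So the expected number of edges that meet a node of degree above $8h\lambda^2$ is at most $hN\cdot2\lambda^2/(8h\lambda^2)=N/4$.

By Markov's inequality, there is an outcome in which both counts are at most $N$ and all the pairs above have at least $16N$ edges. Delete one edge from each short cycle and all edges at the nodes of large degree, and call the result $S$. It has the required girth and satisfies item 1. Any two sets of size $N/D$ in adjacent fibers are still joined by at least $14N$ edges.

Number the nodes of $S$ by distinct positive integers $\nu(v)$. For $v$ in the fiber of $(d_i,c_i)_i$, set $\gamma_i(v)=c_i$ if $d_i\ge1$, and $\gamma_i(v)=T_i+\nu(v)$ otherwise. Each $\gamma_i$ is proper. Every node has an index $i$ with $d_i=R=t+2$, and then $d_i\ge1$ throughout its ball of radius $t+1$. This gives item 2.

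Suppose that there is a $t$-rule, and color $S$ with $D$ colors by Lemma 2. Choose a monochromatic set of size $N/D$ in each fiber. By Lemma 3, two chosen sets in adjacent fibers have the same color. Their union spans at least $14N$ edges, whereas Lemma 2 allows at most $2tN/D<2N$. ∎

### 4.3 The Deterministic Case

**Theorem 1.** *Let $T_1,\dots,T_k$ be positive integers with sum $D$. Then MIS is solvable deterministically in $T_i$ rounds on $\mathcal C_i$, and in $D$ rounds on $\bigcup_i\mathcal C_i$. No deterministic algorithm succeeds within $D-1$ rounds on all trees of $\bigcup_i\mathcal C_i$, even if their sizes and identities are bounded by $2^{O(kD\log(D+1))}$.*

*Proof.* The greedy algorithm handles $\mathcal C_i$. On the union, give $v$ the color $(i,\gamma_i(v))$ for the least $i$ with $\gamma_i(v)<T_i$, and give it an extra color if there is no such $i$. On an instance of $\mathcal C_i$, all nodes with the extra color have $\gamma_i=T_i$, so they are independent. We have thus obtained a proper $(D+1)$-coloring without communication, and the greedy algorithm finishes in $D$ rounds.

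The lower bound follows from Lemma 4 and Observation 3.1, with the numbers $\nu(v)$ as identities. ∎

For fixed $k$, the lower bound applies on trees with at most $n$ nodes up to $D=\Theta(\log n/\log\log n)$. This range cannot be extended, since that many rounds suffice on all trees [6].

*Proof of Corollary 1(i).* Suppose that the running time on trees is at most $\min_iw_iq_i+g$. For large $\tau$, apply Theorem 1 with $T_i=\lfloor\tau/w_i\rfloor$. It gives $\sum_i\lfloor\tau/w_i\rfloor\le\tau+g$. Letting $\tau$ grow yields $\sum_i1/w_i\le1$.

Conversely, sort all pairs $(i,c)$ by the key $w_i(c+1)$, and color $v$ with the least rank among its pairs $(i,\gamma_i(v))$. This coloring is proper. At most $\sum_i\lfloor\tau/w_i\rfloor\le\tau$ pairs have key at most $\tau$. Hence the greedy algorithm stops within $\min_iw_i(q_i+1)$ rounds. ∎

### 4.4 The Randomized Case

We amplify the failure probability by taking disjoint copies, in the spirit of [11]. The copies are arranged in a grid for later use.

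Take a copy $S^z$ of $S$ for each $z\in\mathbb N^k$, with the same colorings and with any distinct identities. A finite forest contained in their union is *small* if it lies in one copy. It has *type $i$* if it belongs to $\mathcal C_i$, meets at least two copies, and the indices of the copies that it meets differ only in coordinate $i$. A forest has at most one type. Each subgraph of a forest of type $i$ is small or has type $i$.

**Lemma 5.** *For every uniform randomized MIS algorithm and every $\varepsilon>0$, there is a forest of some type on which the algorithm succeeds within $D-1$ rounds with probability at most $\varepsilon$.*

*Proof.* Let $\kappa$ be the number of tests in $S$. Fixing the random strings in $S^z$ makes the algorithm deterministic there, so it fails on some test. Hence some test $B^z\subseteq S^z$ has failure probability at least $1/\kappa$. Choose $i(z)$ with $B^z\in\mathcal C_{i(z)}$.

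Let $L\ge2k$. Some value $i$ is taken by $i(z)$ on at least $L^k/k$ points of $[1,L]^k$. This cube is partitioned into $L^{k-1}$ lines in direction $i$, so one line contains at least $L/k$ of these points. The union of the corresponding tests has type $i$. The executions on different tests are independent, so the success probability is at most $(1-1/\kappa)^{L/k}$. Take $L$ large. ∎

In particular, uniform Las Vegas algorithms also need worst-case expected time $D$ on the forests of $\bigcup_i\mathcal C_i$.

### 4.5 The Sequence Number

We now let each of the $k$ colorings correspond to a vector of guesses. There is one difficulty. A small forest may be a subgraph of forests of many types, so its parameters are small and the non-uniform algorithm has little time for it.

Randomization resolves this. Given bounds $n$ and $\Delta$ on the size and the degree, Ghaffari's algorithm [13] finds an MIS in $O(\log\Delta)+2^{O(\sqrt{\log\log n})}$ rounds with probability at least $1-1/n$.

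**Theorem 2.** *For every fixed $\ell\ge2$, there are a family of forests without inputs and parameters $p_1,\dots,p_\ell$, both defined using the identities, with the following properties.*

1. *Some MIS algorithm depending on $p_1,\dots,p_\ell$ runs in time $O(\tilde p_1\cdots\tilde p_\ell)$ and succeeds with probability at least $1/2$.*
2. *For every uniform Las Vegas MIS algorithm and every $m\ge1$, some instance with $f^*:=p_1\cdots p_\ell=4^{\ell m}$ requires expected time $\Omega(f^*\log^{\ell-1}f^*)$.*

*Proof.* For $m\ge1$, let $A_m$ be the set of integer vectors $a=(a_1,\dots,a_\ell)$ with all $a_j\ge m$ and $\sum_ja_j=2\ell m$. Its size is $k=\Theta(m^{\ell-1})$. Carry out the construction of Section 4.4 with $k$ colorings indexed by $A_m$, and with $T_a=T=4^{\ell m}$ for all $a$. Let the identity of a node encode $m$, the index $z$ of its copy, and its position in $S$. The colors are then functions of the identities and need not be given as input.

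The family consists of the small forests and the forests of some type, for all $m$. Set $p_j=2^m$ on non-empty small forests, $p_j=2^{a_j}$ on forests of type $a$, and $p_j=1$ on the empty graph. These values do not increase on passing to a subgraph.

Item 2 follows from Lemma 5 with $\varepsilon=1/2$. Indeed, forests of any type have $f^*=T$, and $D=kT=\Omega(T\log^{\ell-1}T)$.

For item 1, each node reads $m$ from its identity and computes
$$J=\{a\in A_m:2^{a_j}\le\tilde p_j\text{ for all }j\}.$$
The nodes first run Ghaffari's algorithm for its prescribed time, with the bounds $|V(S)|$ and $\Delta(S)$, and then prune. On the remainder, they run the algorithm of Theorem 1 for the colorings indexed by $J$, for $|J|T$ rounds.

On a small forest, the first phase leaves no node with probability at least $1/2$. On a forest of type $a$, we have $a\in J$ and the remainder belongs to $\mathcal C_a$. So the second phase completes an MIS, whatever the first phase did.

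By Lemma 4, $\log\Delta(S)=O(m^\ell)$ and $\log\log|V(S)|=O(m)$. The first phase therefore takes $O(m^\ell)+2^{O(\sqrt m)}=O(2^m)=O(\tilde p_1)$ rounds.

For the second phase, put $b_j=\lfloor\log\tilde p_j\rfloor$ and $e=\sum_jb_j-2\ell m$. For each $a\in J$, the vector $b-a$ is non-negative and has sum $e$. Hence $J$ is empty or $|J|\le(e+1)^{\ell-1}=O(2^e)$. In both cases, $|J|T=O(\tilde p_1\cdots\tilde p_\ell)$. ∎

Corollary 1(ii) follows.

## 5 Combining Maximal Matching Algorithms

For positive integers $k$ and $T$, let
$$\Phi(k,T)=\min_{b\ge2}\,(bT+\log_bk),$$
where $b$ ranges over the integers. Thus $\Phi(k,T)\le2T+\log k$, and $\Phi(k,1)=\Theta(\log k/\log\log k)$ for large $k$.

### 5.1 The Upper Bound

The algorithm extracts an orientation from each given algorithm and averages these orientations. The weights are exponential in distances, an idea familiar from low-diameter decompositions [19].

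**Theorem 3.** *Let $\mathcal F_1,\dots,\mathcal F_k$ be subgraph-closed families of forests. Suppose that, for each $i$, a deterministic algorithm $\mathcal A_i$ solves maximal matching on $\mathcal F_i$ in $T\ge1$ rounds. Then a deterministic algorithm solves maximal matching on $\bigcup_i\mathcal F_i$ in $O(\Phi(k,T))$ rounds, where the hidden constant is absolute.*

*Proof.* Extend each $\mathcal A_i$ to all balls by letting it answer "unmatched" when it gives no valid output. Let the input $G$ belong to $\mathcal F_{i^*}$, where $i^*$ is unknown, and let $b$ attain the minimum in $\Phi$.

*Step 1: extracting marks.* Take $S=G$ and $t=T$. For each $i$, node $v$ applies the formulas in the proof of Lemma 1 to $\mathcal A_i$, and obtains a set $\mathrm{Out}_i(v)$ of incident edges. If this set has more than $T$ edges, $v$ replaces it by the empty set. A node is *$i$-bad* if one of its edges lies in the set $\mathrm{Out}_i$ of neither endpoint.

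This step takes $O(T)$ rounds. All subgraphs of $G$ are in $\mathcal F_{i^*}$, so $\mathcal A_{i^*}$ is a $T$-rule and no node is $i^*$-bad.

*Step 2: averaging.* Let $\rho=\lceil2\log_b(2k)\rceil$. Each node $v$ computes the minimum $d_i(v)$ of $\rho$ and its distance to the $i$-bad nodes. It then sets
$$\pi_v(i)=\frac{b^{d_i(v)/2}}{\sum_jb^{d_j(v)/2}},\qquad \mu_v(e)=\sum_{i\,:\,e\in\mathrm{Out}_i(v)}\pi_v(i).$$
Note that $\sum_e\mu_v(e)\le T$.

Consider an edge $e=uv$. Since $|d_i(u)-d_i(v)|\le1$ for all $i$, we have $\pi_v(i)\le b\,\pi_u(i)$. Since $d_{i^*}(v)=\rho$, the indices $i$ for which $v$ is $i$-bad have total $\pi_v$-weight at most $kb^{-\rho/2}\le1/2$. For every other index, $e$ lies in $\mathrm{Out}_i(v)\cup\mathrm{Out}_i(u)$. Therefore
$$\mu_v(e)+b\,\mu_u(e)\ge1/2,$$
and the larger of $\mu_u(e)$ and $\mu_v(e)$ is at least $1/(4b)$.

Orient $e$ away from the endpoint with the larger value, breaking ties by identity. Every out-degree is at most $4bT$. By numbering the outgoing edges of each node, we split $G$ into $4bT$ rooted forests.

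*Step 3: coloring.* We treat these forests in parallel. Coloring them from the identities would cost a term depending on their range, so we use the given algorithms instead.

Let $v=v_0,v_1,v_2,\dots$ be the path from $v$ to its root. If $v$ has depth at least $2T$, let $\beta_i(v)$ be the bit indicating whether $v_T$ names $v_{T+1}$ when $\mathcal A_i$ is run on the path $v_0\cdots v_{2T}$. A node of depth at most $2T$ takes one of two reserved colors, according to the parity of its depth. A deeper node takes the color $(\beta_i(v_0),\beta_i(v_1))_{i\in[1,k]}$.

Suppose that $v_0$ and its parent $v_1$ have the same color. Then both have depth greater than $2T$, and $\beta_{i^*}(v_0)=\beta_{i^*}(v_1)=\beta_{i^*}(v_2)$. The path $v_0\cdots v_{2T+2}$ belongs to $\mathcal F_{i^*}$. On this path, $\mathcal A_{i^*}$ selects either all or none of the three edges of $v_Tv_{T+1}v_{T+2}v_{T+3}$. No maximal matching of a path does that.

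So in $O(T)$ rounds we obtain a proper coloring of each rooted forest with $4^k+2$ colors. The algorithm of Goldberg, Plotkin and Shannon [14] reduces it to three colors in $O(1+\log^*k)$ rounds.

*Step 4: matching.* We finish as Panconesi and Rizzi do [21]. For each forest and each color in turn, every unmatched node of that color is matched to an unmatched child, if it has one. The stars handled simultaneously are disjoint, and every edge has a matched endpoint once its star has been handled. This takes $O(bT)$ rounds.

The total is $O(bT+\log_bk+\log^*k)$. The last term is absorbed, because $b+\log_bk\ge2\sqrt{\log k}$. ∎

*Proof of Corollary 1(iii).* For $T=1,2,4,\dots$, apply Theorem 3 to the families $\mathcal F_i$ of forests with $\tau_i\le T$, for $i\le2^T$. Run the resulting algorithm for its $O(T)$ rounds, and then prune. The remaining graph is always a subgraph of $G$. Hence it is empty after the first iteration in which $T\ge\max(\tau_i(G),\log i)$ for some $i$. The costs of the iterations form a geometric series. ∎

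The analogous statement for MIS is false, even with $\log(i+1)$ replaced by an arbitrary function $g(i)$. Let $\mathcal U_i$ be the greedy algorithm for the $i$-th input coloring. By Corollary 1(i), a bound $C\min_i(\tau_i+g(i))$ would force $k/C\le1$ for every $k$.

### 5.2 The Lower Bound

We use the theorem of Erdős and Sachs [12]: for all $d\ge2$ and $g\ge3$, there is a $d$-regular graph of girth at least $g$ with $d^{O(g)}$ nodes.

**Theorem 4.** *For all $k,T\ge1$, there are $k$ subgraph-closed families of forests, defined using the identities, such that deterministic maximal matching takes $O(T)$ rounds on each of them and $\Omega(\Phi(k,T))$ rounds on their union.*

*Proof.* Let $d\ge1$ and $t=\lceil dT/2\rceil-1$. Take a $d$-regular graph $K$ of girth greater than $2t+3$. For $d=1$ it is a single edge. For $d\ge2$ it has at most $d^{CdT}$ nodes, where $C$ is an absolute constant.

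Take also a bipartite $T|E(K)|$-regular graph $Z$ of girth greater than $2t+3$, and properly color its edges with $E(K)\times[1,T]$. Define $S$ on $V(K)\times V(Z)$ by joining $(a,x)$ to $(a',x')$ when $aa'\in E(K)$ and $xx'$ is an edge with a color in $\{aa'\}\times[1,T]$. Fix identities on $S$.

The projection to $Z$ is injective on neighborhoods, so $S$ has girth greater than $2t+3$. A node above $a$ has exactly $T$ neighbors above each neighbor of $a$, so $S$ is $dT$-regular.

For $z\in V(K)$, let $\mathcal F_z$ consist of the forests in $S$ that project into the tree $B_K(z,t+1)$. Orienting this tree toward $z$ induces out-degrees at most $T$ on these forests, and the parity of the distance to $z$ induces a proper 2-coloring. So Step 4 above solves $\mathcal F_z$ in $O(T)$ rounds.

Every test belongs to some $\mathcal F_z$. By Observation 3.1 and Lemma 1, a $t$-round algorithm for the union would give $|E(S)|\le t|V(S)|$. This is false, as $t<dT/2$. Hence at least $dT/2$ rounds are needed.

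Finally, choose the largest $d$ with $d^{CdT}\le k$. There are at most $k$ distinct families, since the two families coincide when $d=1$; repeat one of them to get exactly $k$. Taking $b=d+1$ gives $\Phi(k,T)\le(C+1)(d+1)T=O(dT)$. ∎

## 6 Conclusion and Further Research

### 6.1 Labels and Parameters

Our lower bounds use families defined through inputs or identities, as the framework of [16] permits. We do not know whether the running times of MIS algorithms add up for subgraph-closed classes of unlabeled graphs. Theorem 2 shows that the randomized transformer is optimal as a general tool. It does not address standard parameters such as $n$ and $\Delta$, nor the deterministic transformer.

### 6.2 Other Graphs and Problems

Theorem 3 needs the absence of short cycles in order to extract orientations. Can $k$ maximal matching algorithms be combined with an overhead $o(k)$ on general graphs?

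The $(2,\beta)$-ruling set problem also has a pruning algorithm [16]. Given a $c$-coloring, it takes $\Theta(c^{1/\beta})$ rounds for constant $\beta$ [4]. This suggests that, on forests, its running times combine as $(\sum_iT_i^\beta)^{1/\beta}$, which would place it between the two problems studied here. We leave this open.
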